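# On the Exact Cost of Tracking Abrupt Changes in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stationary bandits the optimal regret is known together with its leading constant, and subsampling algorithms reach it without knowing the exponential family of the rewards. For abruptly changing arms, the corresponding guarantees are only rates. We determine the constant. A policy that recovers from a change after $D$ mistakes on average must pull each suboptimal arm $k$ with frequency at least $(1-o(1))/(D\,I(\nu_k,\nu^\star))$. Here $I$ is an explicit quantity from the fluctuation theory of random walks, strictly smaller than the Kullback-Leibler divergence. One duelling algorithm attains this bound on every instance of every one-parameter exponential family. A self-tuned version knows neither the family, the horizon nor the number of breakpoints, and stores $O(K\log^2 t)$ rewards. For well-separated breakpoints its dynamic regret is at most $(2+\varepsilon)\sqrt{C_TV_T}+O(\sqrt T)$, where $C_T$ accumulates $\sum_k\Delta_k/I(\nu_k,\nu^\star)$ over time and $V_T$ is the total size of the takeovers that cannot be seen from the best arm. The factor $2$ cannot be lowered, even by a policy that knows the family, the horizon and the amount of change.

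## 1. Introduction

A learner facing $K$ arms pulls one at each step and sees only its reward. For fixed reward distributions, Lai & Robbins (1985) found the exact price of learning: a suboptimal arm must be pulled about $\log T/\mathrm{KL}(\nu_k,\nu^\star)$ times. This formula is the benchmark for stationary algorithms, and it identifies the notion of information that governs the problem.

When the distributions change at $\Gamma_T$ unknown times, a discarded arm may become the best one unnoticed. Garivier & Moulines (2011) showed that exploring less then forces a slower reaction, so that regret of order $\sqrt T$ is unavoidable even with fixed gaps. Regret of order $\sqrt{T\Gamma_T}$, up to logarithmic factors, can be reached by forgetting old rewards (Garivier & Moulines, 2011) or by restarting after a detection (Cao et al., 2019). Restarting methods can do without the value of $\Gamma_T$ (Auer et al., 2019; Besson et al., 2022; Huang et al., 2025). None of these analyses matches a lower bound in the leading constant.

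Algorithms based on duels between subsamples (Baransi et al., 2014) raise a second question. In stationary problems, some of them attain the Lai-Robbins constant in all one-parameter exponential families at once (Chan, 2020; Baudry et al., 2020). Baudry, Russac & Cappé (2021) obtained this with $O((\log T)^2)$ stored rewards per arm. They also introduced SW-LB-SDA, a sliding-window variant that lets the family itself change between phases. Its regret is $O(\sqrt{T\Gamma_T\log T})$ when $T$ and $\Gamma_T$ are known, and they leave the removal of this knowledge open. It is therefore natural to ask what replaces the Lai-Robbins constant in a changing environment, and whether ignorance of the family is still free.

**Scope and contributions.** We answer both questions. We first prove an instance-wise lower bound on the exploration needed to react within a given delay (Theorem 1). It involves a quantity that we call the *ladder information*. We then introduce the Ladder Duelling Algorithm (Ladder-DA), which matches this bound without knowing the family (Theorem 2). Finally, we show that the algorithm can tune its own delay at no first-order cost (Theorem 3), and that the resulting regret constant is optimal (Theorem 4).

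The closest ideas come from change detection with controlled sampling. Assaf (1988) and Assaf & Ritov (1989) showed, for Brownian motion, that dynamic sampling, such as short sequential tests separated by idle periods, outperforms sampling at a constant rate; see also Yakir (1996). Banerjee & Veeravalli (2012, 2013) let the undershoot of a likelihood ratio set the idle period, as we do. Their optimality results concern a vanishing false-alarm rate at a fixed observation cost, where the Kullback-Leibler divergence governs the delay. Bandits require the regime of a vanishing sampling rate, with discrete observations from unknown distributions. To our knowledge, neither the exact trade-off in this regime nor its non-parametric attainment was known.

Our results are asymptotic and keep the gaps fixed, and the sharp regret bounds require separated breakpoints. They do not imply gap-free guarantees such as those of Auer et al. (2019).

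## 2. Preliminaries

**Stationary environments.** A *family* is a set of laws $dP_\theta=e^{\theta x-\Psi(\theta)}dP_0$, where $P_0$ is not a point mass and $\theta$ ranges over an open interval on which $\Psi$ is finite. Its members have exponential moments and increase stochastically with $\theta$. An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ laws from one family, with a unique best arm. We write $\nu^\star$ and $\mu^\star$ for the law and mean of that arm, and $\Delta_k$ for the gap of arm $k$. The arm pulled at time $t$ is $A_t$, and $N_k(T)$ counts the pulls of $k$ up to time $T$.

**Ladder information.** Let $P$ and $Q$ belong to one family, $Q$ having the larger mean. Let $\Pi_n=\prod_{i\le n}\frac{dQ}{dP}(X_i)$ for i.i.d. observations $X_i$. We define

$$
I(P,Q)=2\exp\Big(-\sum_{n\ge1}\frac1n\,\mathbb E_P\big[1-(1-\Pi_n)_+^2\big]\Big),
\qquad
c(\nu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I(\nu_k,\nu^\star)} .
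$$

**Proposition 1.** *We have $1-\int\sqrt{dP\,dQ}\le I(P,Q)\le 2$ and $I(P,Q)<\mathrm{KL}(P,Q)$. For Bernoulli laws with means $(1-\Delta)/2$ and $(1+\Delta)/2$, $I(P,Q)=2\Delta^2$.*

The bound $I\le2$ has a simple meaning. Even a noiseless arm must be checked once every $2D$ steps if a change is to be noticed after $D$ steps on average.

**Abruptly changing environments.** An *environment* is a deterministic sequence of instances $(\nu(t))_{t\ge1}$, with independent rewards. It takes its values in a finite set $\mathcal N$, unknown to the learner. Different instances may come from different families, so that variances or supports can change. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\mathcal N$, but never on the sequence.

A *breakpoint* is a time $t$ with $\nu(t)\ne\nu(t-1)$, and $\Gamma_T$ counts the breakpoints up to $T$. A breakpoint is *hidden* if the best arm changes while the former best arm keeps its law. We set $v_t=\mu^\star_t-\mu^\star_{t-1}$ at hidden breakpoints and $v_t=0$ at all other times. With $c_t=c(\nu(t))$, let

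$$
C_T=\sum_{t\le T}c_t,\qquad V_T=\sum_{t\le T}v_t,\qquad
\mathcal R_T=\mathbb E\sum_{t\le T}(\mu_t^\star-\mu_{A_t,t}).
$$

Note that $C_T$ is of order $T$ and that $V_T=O(\Gamma_T)$.

## 3. Ladder-DA with a Prescribed Delay

### 3.1 A Lower Bound

Fix an instance $\nu$, a suboptimal arm $k$, and a law $Q$ of the same family with mean above $\mu^\star$. Let $\mathbb E_u$ refer to the environment in which arm $k$ switches to $Q$ at time $u$. Let $\mathbb E_\infty$ refer to the stationary environment $\nu$.

A collection of policies indexed by $D$ is *responsive* on a family if, for all such $\nu$, $k$ and $Q$,

$$
\sup_{u\ge1}\ \mathbb E_u\,\#\{t\in[u,u+D^{3/2}):A_t\ne k\}\le(1+o(1))D\qquad(D\to\infty).
$$

This condition plays the role of consistency in the stationary theory. The window is long compared with $D$, yet short enough for the exploration that follows recovery to be negligible.

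**Theorem 1 (Lower bound on exploration).** *Consider policies that are responsive on a family, and horizons with $T/D^{3/2}\to\infty$. For every instance $\nu$ of the family and every suboptimal arm $k$,*

$$
\liminf_{D\to\infty}\ \frac DT\,\mathbb E_\infty[N_k(T)]\ge\frac1{I(\nu_k,\nu^\star)} .
$$

The theorem rests on a finite-time inequality, proved in Appendix B.

**Lemma 1.** *For any policy and any $n\ge1$, let $N=\mathbb E_\infty[N_k(n)]$ and $S=\sum_{u=1}^n\mathbb E_u\#\{t\in[u,n]:A_t\ne k\}$. For every $d\in(0,n]$,*

$$
\Big(I(\nu_k,Q)+\frac2d\Big)N+\frac S{d^2}\ \ge\ \frac{2n}d-4\Big(1+\log\frac nd\Big).
$$

*Proof of Theorem 1.* Cut time into windows of length $n=\lfloor D^{3/2}\rfloor$. Apply Lemma 1 in each window with $d=D$, treating the earlier history as internal randomness of the policy. Responsiveness gives $S\le(1+o(1))nD$, hence $N\ge(1-o(1))n/(D\,I(\nu_k,Q))$, uniformly over windows. Sum over the windows. Then let $Q$ decrease to $\nu^\star$, using the continuity of $I$ (Lemma 3). ∎

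### 3.2 Ladder Duels

A *score* is an increasing affine function $s$, used as an estimate of $\log(d\nu^\star/d\nu_k)$. In a *duel*, the challenger is pulled until the product $\Pi_n=\exp\sum_{i\le n}s(X_i)$ of its new rewards falls below $1$. Its next duel is then postponed by $a(1-\Pi_n)$ steps, so a heavy defeat leads to a long wait.

For integrable laws $P,Q$ with $\mathbb E_Ps<0<\mathbb E_Qs$, and $j\in\{1,2\}$, define

$$
F_j(P,s)=\exp\sum_{n\ge1}\frac{\mathbb E_P[\min(1,\Pi_n)^j]}n,\qquad
G(Q,s)=\exp\sum_{n\ge1}\frac{\mathbb E_Q[(1-\Pi_n)_+]}n .
$$

Such series are classical in sequential analysis. For the true score, $1/F_1$ is the $L$-number of Lorden (1977), and $I=2/(F_1G)$.

The algorithm runs in epochs. An epoch with parameter $D\ge3$ uses

$$
m=\lceil(\log D)^2\rceil,\qquad \eta=m^{-1/8},\qquad W=\lceil Dm^2\rceil .
$$

A *block* is a run of $m$ consecutive pulls of one arm, identified with its empirical law. Laws are compared in the Wasserstein distance $\|P-Q\|$, the $L^1$ distance between distribution functions. Scores are fitted by logistic regression, a standard way to estimate a density ratio (Qin, 1998).

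> **Algorithm 1: one epoch of Ladder-DA, starting at time $\sigma$**
>
> 1. Draw a block $\hat P_k$ from each arm. The leader $\ell$ has the largest block mean. For each $k\neq\ell$, let $\hat s_k$ minimize
> $$\mathbb E_{\hat P_k}\log(1+e^{s})+\mathbb E_{\hat P_\ell}\log(1+e^{-s})$$
> over affine $s$. End the epoch unless each minimizer exists, is unique, is increasing and satisfies $\mathbb E_{\hat P_k}\hat s_k<0<\mathbb E_{\hat P_\ell}\hat s_k$. Set $a_k=2D/G(\hat P_\ell,\hat s_k)$. Set the due time $z_k=\sigma-ma_kU_k$, with independent $U_k$ uniform on $[0,1]$.
> 2. Call SERVE.
> 3. Draw a second block from each arm $k$. End the epoch if one is farther than $2\eta$ from $\hat P_k$. Otherwise the epoch is *validated*.
> 4. Repeat: call SERVE, then draw a block from $\ell$. End the epoch if this last block is farther than $2\eta$ from $\hat P_\ell$.
>
> **SERVE.** While some challenger $k$ has $z_k$ at most the time of the next pull, run a duel of $k$ with score $\hat s_k$. If it stops within $m$ pulls, at the value $\Pi$, add $a_k(1-\Pi)$ to $z_k$. Otherwise end the epoch.
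>
> The epoch also ends once it has used $W$ pulls or completed $m^3$ duels.

The initial due times lie at a random distance in the past. This randomizes the schedule, so that no change time is worse than another to first order.

### 3.3 Regret Analysis of Ladder-DA

We first use the same $D$ in every epoch.

**Theorem 2 (Asymptotic optimality of Ladder-DA).**

*(a) Ladder-DA is responsive on every family. For every instance and every suboptimal arm $k$, as $D\to\infty$ and $T/D^{3/2}\to\infty$,*

$$
\mathbb E_\infty[N_k(T)]\sim\frac{T}{D\,I(\nu_k,\nu^\star)} .
$$

*(b) For every $\mathcal N$ and $\varepsilon>0$, the following holds for all large $D$. If $T$ and the distances between breakpoints are at least $D(\log D)^9$, then*

$$
\mathcal R_T\le(1+\varepsilon)\Big(\frac{C_T}D+DV_T\Big).
$$

Given budgets $C_T\le C$ and $V_T\le V$, the choice $D=\sqrt{C/V}$ turns this bound into $(2+2\varepsilon)\sqrt{CV}$.

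**Proof sketch.** In a stationary phase the due times of a challenger form a renewal process, and the arm is pulled at rate $F_1/a$. After a hidden breakpoint, the next duel of the new best arm comes after $a(1-G/2)$ steps on average. The duels that it still loses cost at most $a(G-1)$ further steps. The delay is thus at most $aG/2=D$, and the rate is $F_1G/(2D)=1/(DI)$. The next lemma, proved in Appendix C, makes this precise. Appendix D sums it over epochs.

**Lemma 2.** *Condition on the past at the start $\sigma$ of an epoch. Let $\nu=\nu(\sigma)$, and let $t\in(\sigma,\infty]$ be the next breakpoint. The following hold uniformly as $D\to\infty$.*

*(i) For every $p$, the epoch contains the time $\min(t,\sigma+W)-1$ with probability $1-O(D^{-p})$.*

*(ii) If $t\ge\sigma+W$, a suboptimal arm $k$ is pulled at most $(1+o(1))W/(D\,I(\nu_k,\nu^\star))$ times in expectation.*

*(iii) If $t$ is the only breakpoint in $(\sigma,\sigma+W)$, the expected number of suboptimal pulls is at most $(1+o(1))D$, and the expected regret is at most $(1+o(1))Dv_t+O(m^4)$.*

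## 4. Ladder-DA without Prior Knowledge

### 4.1 Tuning the Delay Online

The self-tuned algorithm keeps two numbers $\hat C$ and $\hat V$, initially zero. An epoch starting at $\sigma$ uses

$$
D=3+\operatorname{median}\Big\{\sigma^{1/4},\ \sqrt{\hat C/(1+\hat V)},\ \sqrt\sigma\log(3\sigma)\Big\}.
$$

Both numbers are updated at the end of each validated epoch. Let $\hat\Delta_k$ be the empirical gaps from Step 1, and let

$$
\hat c=\tfrac12\sum_{k\ne\ell}\hat\Delta_k\,F_1(\hat P_k,\hat s_k)\,G(\hat P_\ell,\hat s_k).
$$

- Add to $\hat C$ the length of the epoch times $\min(\hat c,m)$.
- Let primes refer to the previous validated epoch, if there is one. If $\ell\ne\ell'$ and $\|\hat P_{\ell'}-\hat P'_{\ell'}\|\le3(\eta+\eta')$, add $\min(\hat\Delta_{\ell'},m)$ to $\hat V$.

Raising exploration with the number of detected changes is an idea used by Besson et al. (2022). The rule above does so without any loss in the leading constant.

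### 4.2 Regret Analysis in Abruptly Changing Environments

**Theorem 3 (Regret of self-tuned Ladder-DA).** *For every $\mathcal N$ and $\varepsilon>0$ there is a constant $L$ with the following property. If consecutive breakpoints $t<t'$ always satisfy $t'-t\ge\sqrt t(\log t)^9$, then for all $T$,*

$$
\mathcal R_T\le(2+\varepsilon)\sqrt{C_TV_T}+L\sqrt T .
$$

In particular $\mathcal R_T=O(\sqrt{T(1+\Gamma_T)})$, with no logarithmic factor. Up to logarithms, the separation is of the square-root order also assumed by Besson et al. (2022) for unknown $\Gamma_T$.

**Proof sketch.** The delay used at time $t$ is close to $\sqrt{C_t/V_t}$. By Lemma 2, regret then accumulates as $\sqrt{V/C}\,dC+\sqrt{C/V}\,dV$. This is the differential of $2\sqrt{CV}$, so the total does not depend on when the changes occur. The full proof is in Appendix D.

The constant is optimal around every instance of every family.

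**Theorem 4 (Lower bound on the dynamic regret).** *Let $\nu$ be an instance and $\varepsilon>0$. There are a finite set $\mathcal N$ of instances of the same family and constants $V_0,n_0,\gamma>0$ with the following property. Let $V\ge V_0$ and $T\ge n_0V$. For any policy, possibly depending on $(\mathcal N,T,V)$, some environment in $\mathcal N$ has breakpoints at least $\gamma T/V$ apart and satisfies*

$$
V_T\le V,\qquad C_T\le(1+\varepsilon)c(\nu)T,\qquad \mathcal R_T\ge(2-\varepsilon)\sqrt{c(\nu)TV}.
$$

These environments meet the separation condition of Theorem 2(b), with $D=\sqrt{c(\nu)T/V}$, whenever $T/V$ is large. They meet that of Theorem 3 whenever $V\le\gamma\sqrt T/(\log T)^9$. As in the Lai-Robbins bound, the hardest alternative makes a suboptimal arm barely better than the best one. Theorem 4 is a worst-case statement for given budgets, and particular environments may be easier.

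### 4.3 Storage

The algorithm keeps the $K$ blocks of Step 1, the block being drawn, and the leader's block from the previous validated epoch. At time $t$ this amounts to $O(K\log^2t)$ rewards and $O(K)$ other numbers. By comparison, the window of SW-LB-SDA has length of order $\sqrt{T\log T/\Gamma_T}$. The regressions and series are evaluated once per epoch.

## Organization of the appendix

- Appendix A collects identities for ladder variables and proves Proposition 1.
- Appendix B proves the lower bounds, Lemma 1 and Theorem 4.
- Appendix C analyzes one epoch and proves Lemma 2.
- Appendix D proves Theorems 2 and 3.

## A. Ladder Variables

For a score $s$, set $\Pi_0=1$ and

$$
\tau=\inf\{n\ge1:\Pi_n<1\},\qquad Y=(1-\Pi_\tau)\mathbf 1\{\tau<\infty\},\qquad M=\inf_{n\ge0}\Pi_n .
$$

We use three classical facts about random walks with integrable steps (Spitzer, 1956; Feller, 1971, Chapters XII and XVIII). If $\mathbb Es<0$, then $\mathbb E\tau<\infty$. If $\mathbb Es>0$, then $\mathbb P(\tau=\infty)>0$. Finally, for $0\le z<1$ and $j\ge0$,

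$$
1-\mathbb E[z^\tau\Pi_\tau^j;\tau<\infty]=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\mathbb E[\Pi_n^j;\Pi_n<1]\Big). \tag{1}
$$

**Lemma 3.** *Let $\mathbb E_Ps<0<\mathbb E_Qs$, and write $F_j=F_j(P,s)$ and $G=G(Q,s)$.*

*(a) These quantities are finite, and*

$$
\frac{\mathbb E_P\tau}{\mathbb E_P[1-\Pi_\tau^j]}=F_j,\qquad
\frac{\mathbb E_PY^2}{2\mathbb E_PY}=1-\frac{F_1}{2F_2},\qquad
\frac{\mathbb E_QY}{\mathbb P_Q(\tau=\infty)}=G-1,\qquad
\mathbb E_QM=\frac1G .
$$

*(b) If $e^s=dQ/dP$, then $G=F_1/F_2\in[1,2]$ and $I(P,Q)=2/(F_1G)$.*

*(c) $F_j$ and $G$ are jointly continuous in the law, for $\|\cdot\|$, and in the coefficients of $s$. Moreover, $G$ does not increase when $Q$ increases stochastically.*

*Proof.* (a) Under $P$, take $j=0$ in (1), divide by $1-z=\exp(-\sum_n z^n/n)$, and let $z\uparrow1$. This gives $\mathbb E_P\tau=\exp\sum_n\mathbb P_P(\Pi_n\ge1)/n$. Dividing by the limit of (1) for $j=1,2$ gives the first identity. The second follows from $Y^2=2(1-\Pi_\tau)-(1-\Pi_\tau^2)$.

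Under $Q$, the ratio of the limits of (1) for $j=1$ and $j=0$ is

$$
\frac{1-\mathbb E_Q[\Pi_\tau;\tau<\infty]}{\mathbb P_Q(\tau=\infty)}=G .
$$

The numerator equals $\mathbb P_Q(\tau=\infty)+\mathbb E_QY$, which gives the third identity. The fourth follows from the renewal relation $\mathbb E_QM=\mathbb P_Q(\tau=\infty)+\mathbb E_Q[\Pi_\tau;\tau<\infty]\,\mathbb E_QM$.

(b) Let $y=\min(1,\Pi_n)$. A change of measure gives $\mathbb E_Q(1-\Pi_n)_+=\mathbb E_P[y-y^2]$, so $G=F_1/F_2$. The formula for $I$ follows from $1-(1-\Pi_n)_+^2=y+(y-y^2)$. Clearly $G\ge1$, and the second identity in (a) gives $G\le2$.

(c) Along a convergent sequence of laws and scores, the laws of the steps $\xi_i=s_i(X)$ converge for $\|\cdot\|$ to that of $\xi=s(X)$. The quantile coupling makes $\xi_i\to\xi$ in $L^1$. Every subsequence has a further subsequence for which $R=\sum_i|\xi_i-\xi|$ satisfies $\mathbb ER<|\mathbb E\xi|$. Along it, $\xi-R\le\xi_i\le\xi+R$, and both bounds have a mean of the same sign as $\mathbb E\xi$.

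The summands defining $F_j$ and $G$ are expectations of bounded, continuous, monotone functions of the steps. They converge, and they are dominated by the summands for $\xi+R$ or $\xi-R$, which are summable by (a). This proves continuity. The last claim holds because $(1-\Pi_n)_+$ is nonincreasing in each observation. ∎

Within a family, $\|Q-Q'\|$ is the absolute difference of the means. Hence (b) and (c) show that $I(P,Q)$ is continuous in the parameter of $Q$.

**Proof of Proposition 1.** The bound $I\le2$ is immediate. Let $\rho=\int\sqrt{dP\,dQ}$. Since $\min(1,x)\le\sqrt x$, we have $F_1\le\exp\sum_n\rho^n/n=1/(1-\rho)$. With $G\le2$ this gives $I\ge1-\rho$.

Next, $-\log(1-y)>y/(1-y/2)$ on $(0,1)$, by comparing power series. Wald's identity and the Cauchy-Schwarz inequality then give, under $P$,

$$
\mathrm{KL}(P,Q)\,F_1=\frac{\mathbb E[-\log(1-Y)]}{\mathbb EY}
>\frac{\mathbb E[Y/(1-Y/2)]}{\mathbb EY}
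\ge\frac{\mathbb EY}{\mathbb E[Y(1-Y/2)]}=\frac2G .
$$

In the Bernoulli example, put $q=(1+\Delta)/2$. The walk $\log\Pi_n$ is a scaled simple random walk, so $\mathbb E_P\tau=1/\Delta$ and $Y=\Delta/q$. Thus $F_1=q/\Delta^2$ and $G=2-Y=1/q$. ∎

## B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Let $P=\nu_k$ and $\Lambda=dQ/dP$, and use Lemma 3 with $s=\log\Lambda$. Define

$$
g(r)=\mathbb E_Q(1-rM)_+,\qquad h(r)=\int_0^rg(x)\,dx .
$$

The form of $g$ is borrowed from the optimal stopping of partial sums (Darling et al., 1972). Under $Q$, $1/\Pi_n$ is a nonnegative martingale with mean one. Its maximal inequality and $\mathbb E_QM=1/G$ give

$$
1-r/G\le g(r)\le\min(1,1/r),
$$

with equality on the left for $r\le1$. Thus $h$ is nondecreasing and concave, $h(r)\le1+\log_+r$, and $|h(r)-h(r')|\le|\log(r/r')|$.

**Effect of one pull.** Let $\kappa(r)=h(r)-\mathbb E_Ph(r\Lambda)$. We claim that

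$$
\kappa(r)\le\frac1{2F_1}\qquad\text{for all }r\ge0. \tag{2}
$$

Put $M_1=\inf_{n\ge1}\Pi_n$. Then $M=\min(1,M_1)$, and $M_1$ is $\Lambda(X_1)$ times an independent copy of $M$. A change of measure gives

$$
\mathbb E_Ph(r\Lambda)=\int_0^r\mathbb E_Qg(x\Lambda)\,dx=\int_0^r\mathbb E_Q(1-xM_1)_+\,dx .
$$

Therefore $\kappa(r)=\int_0^r\mathbb E_Q[(1-xM)_+-(1-xM_1)_+]\,dx$. The integrand is nonnegative and vanishes for $x\ge1$. So $\kappa(r)\le\kappa(1)$, with equality for $r\ge1$.

It follows that $h(\Pi_{i\wedge\tau})+\kappa(1)(i\wedge\tau)$ is a $P$-martingale. It is dominated by $h(1)+\sum_{i\le\tau}|s(X_i)|+\kappa(1)\tau$, which is integrable by Wald's identity. Since $h(r)=r-r^2/(2G)$ on $[0,1]$, Lemma 3 yields

$$
\kappa(1)=\frac{h(1)-\mathbb E_Ph(\Pi_\tau)}{\mathbb E_P\tau}=\frac1{F_1}-\frac1{2GF_2}=\frac1{2F_1}.
$$

This proves (2).

**Summing over time.** Let $\Lambda_t$ be $\Lambda$ evaluated at the reward of time $t$ if $A_t=k$, and $\Lambda_t=1$ otherwise. Consider the Shiryaev-Roberts recursion $q_0=0$, $q_t=(q_{t-1}+1)\Lambda_t$. Then $q_{t-1}+1=\sum_{u\le t}\prod_{i=u}^{t-1}\Lambda_i$. Hence $\mathbb E_\infty q_n=n$ and, by a change of measure for each $u$,

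$$
S=\mathbb E_\infty\sum_{t\le n}(q_{t-1}+1)\mathbf 1\{A_t\ne k\}.
$$

Set $a=2d/G$, so that $a\ge d$, and consider the increment $h(q_t/a)-h(q_{t-1}/a)$.

- If $A_t\ne k$, it is at least $g(q_t/a)/a\ge1/a-(q_{t-1}+1)/(a^2G)$.
- If $A_t=k$, its conditional expectation is at least $-1/(2F_1)$, by (2) and monotonicity of $h$.

Summing and applying Jensen's inequality,

$$
\frac{n-N}a-\frac S{a^2G}-\frac N{2F_1}\le h(n/a)\le1+\log\frac nd .
$$

Multiply by $4/G$, which is at most $4$. The left side becomes $2(n-N)/d-S/d^2-I(P,Q)N$, and the lemma follows. ∎

### B.2 Proof of Theorem 4

Fix a small $\delta>0$. By continuity of $I$, the family contains a law $Q$ with mean $\mu^\star+v$, $v>0$, such that

$$
c':=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}\ge(1-\delta)c(\nu),\qquad\text{where }I_k=I(\nu_k,Q).
$$

Let $\mathcal N$ consist of $\nu$ and the instances obtained by replacing one suboptimal arm by $Q$. Choose $p\in(0,\delta]$ with $p\max_{\mathcal N}c\le\delta c(\nu)$. Put $p_k=p\Delta_k/(I_kc')$, so that $\sum_kp_k=p$.

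Take $J=\lfloor V/(pv)\rfloor$ consecutive periods of length $\lfloor T/J\rfloor$. Let $n=\lfloor(1-3\delta)T/J\rfloor$ and $b=\lceil\delta T/J\rceil$. By the choice of $V_0$ and $n_0$, both $J$ and $T/J$ can be made as large as needed. In particular, each period has length at least $n+2b$.

We draw a random environment that equals $\nu$ except as follows. Independently in each period, arm $k$ is selected with probability $p_k$, and no arm with probability $1-p$. The selected arm switches to $Q$ at a uniform time among the first $n$ steps, and switches back after step $n+b$. Once $\lfloor pJ\rfloor$ selections have been made, later ones are suppressed.

A switch back changes the law of the best arm, so it is not hidden. Hence $V_T\le pJv\le V$. At most $pT$ steps are spent outside $\nu$, so $C_T\le(1+\delta)c(\nu)T$. Breakpoints are at least $b\ge\delta pvT/V$ apart.

Condition on the choices made before a period, and suppose that suppression has not begun. Let $N_k,S_k$ be the quantities of Lemma 1 for its first $n$ steps, and put $d=\sqrt{c'n/(pv)}$. The average regret in the period is at least

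$$
\sum_k\Big[(1-p)\Delta_kN_k+\frac{p_kv}nS_k\Big]
=\sum_k\frac{\Delta_k}{I_k}\Big[(1-p)I_kN_k+\frac{S_k}{d^2}\Big].
$$

For large $n$, Lemma 1 bounds this below by

$$
(1-2\delta)\,c'\Big(\frac{2n}d-O(\log n)\Big)\ge(1-3\delta)\,2\sqrt{c'pvn}.
$$

For large $J$, the law of large numbers shows that the first $\lfloor(1-\delta)J\rfloor$ periods are free of suppression with probability at least $1-\delta$. The average total regret is therefore at least $(2-O(\delta))\sqrt{c(\nu)TV}$, with an absolute implied constant. Some realization attains this average. It remains to take $\delta$ small. ∎

## C. Analysis of One Epoch

### C.1 Auxiliary Results

Generate the rewards from a table $(X_{k,t})$ of independent variables. Call an epoch *accurate* if the following holds for every arm and every interval of length $m$ that lies in $[\sigma,\sigma+W)$ and within a single stationary phase: the table entries of that arm on that interval have an empirical law within $\eta$ of their true law.

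**Lemma 4.** *Given the past, an epoch is accurate with probability $1-O(D^{-p})$ for every $p$.*

*Proof.* Let $\hat P$ be the empirical law of $m$ draws from a law $P$ occurring in $\mathcal N$, with distribution function $H$. Then $\mathbb E\|\hat P-P\|\le m^{-1/2}\int\sqrt{H(1-H)}=O(m^{-1/2})$.

The function $m\|\hat P-P\|$ is 1-Lipschitz in each observation. Its Doob martingale increments are thus bounded in absolute value by $|X_i|+\mathbb E|X_i|$. Their conditional moment generating functions are at most $e^{O(\lambda^2)}$ for small $\lambda$. Chernoff's bound gives $\mathbb P(\|\hat P-P\|>\eta)\le\exp(-\Omega(m^{3/4}))$ for large $m$. Since $m^{3/4}\ge(\log D)^{3/2}$, a union bound over at most $KW$ cases concludes. ∎

**Lemma 5.** *Suppose that $\max_k\|\hat P_k-\nu_k\|\le3\eta$ for some $\nu\in\mathcal N$. For large $D$, the leader is the best arm of $\nu$ and Step 1 does not end the epoch. The coefficients of $\hat s_k$ are within $o(1)$ of those of $s_k=\log(d\nu^\star/d\nu_k)$.*

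*Proof.* Block means are within $3\eta$ of the true means, which identifies the leader. The population criterion is $\mathbb E_{\nu_k}[\log(1+e^s)+e^{s_k}\log(1+e^{-s})]$. Its integrand is uniquely minimized at $s=s_k$, which is affine. As $\nu_k$ is not a point mass, $s_k$ is the only affine minimizer.

The losses are Lipschitz in $x$, so the empirical criterion converges to the population criterion uniformly on compact sets of coefficients. For large $D$, it is therefore larger on any fixed small circle around $s_k$ than at $s_k$. It is strictly convex because $\hat P_k$ is then not a point mass. It thus has a unique minimizer, which lies inside the circle. The remaining conditions of Step 1 are strict inequalities satisfied in the limit. ∎

In this situation, Lemma 3(c) shows that $F_j$ and $G$, evaluated at $\hat s_k$ and at either the true or the empirical laws, are within $o(1)$ of their true values. In particular $a_k$ is of order $D$, and $\hat c=c(\nu)+o(1)$.

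**Lemma 6.** *Let $Y_i\in(0,1]$ be i.i.d., and let $p_i=Y_1+\dots+Y_i$ with $p_0=0$. An interval of length $\lambda$ contains at most $(\lambda+1)/\mathbb EY$ of the $p_i$ in expectation. If $x$ is independent of the $Y_i$ and uniform on an interval of length $m$ in $[0,\infty)$, then for $0<\beta\le1$,*

$$
\mathbb E\min\{p_i-x:p_i>x\}\le\frac1{2m}+\Big(1+\frac1m\Big)\frac{\mathbb EY^2}{2\mathbb EY},
\qquad
\mathbb P(\exists i:p_i\in[x-\beta,x])\le\frac{3\beta}{\mathbb EY}.
$$

*Proof.* For an interval $B$ of length $\lambda$, we have $\sum_iY_{i+1}\mathbf 1\{p_i\in B\}\le\lambda+1$. Since $Y_{i+1}$ is independent of $p_i$, the first claim follows.

Now let $B$ be the range of $x$. The integral of the minimum over $B$ is at most $\frac12+\frac12\sum_iY_{i+1}^2\mathbf 1\{p_i\in B\}$. Take expectations and divide by $m$. For the last bound, only points in an interval of length $m+\beta$ matter, and each contributes probability at most $\beta/m$. ∎

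### C.2 Proof of Lemma 2

By Lemma 4, inaccurate epochs contribute $o(1)$ to all expectations. Let $\mathcal E$ be the event that Step 1 is completed before $t$, with all its blocks within $\eta$ of their laws.

On $\mathcal E$, condition on these blocks and fix a challenger $k$. List the rewards that it receives in duels before $t$, and extend the list with independent draws from $\nu_k$. Each pull is decided before its reward is seen, so this sequence is i.i.d. and independent of $U_k$. Cutting it into untruncated duels gives i.i.d. pairs $(\tau_i,Y_i)$, and *virtual due times*

$$
\sigma+a_k(p_i-mU_k),\qquad i\ge0 .
$$

These agree with the actual due times as long as only rewards before $t$ have been used. By Lemma 3, $\mathbb EY\ge1/F_1(\nu_k,\hat s_k)$, which is bounded away from zero.

**Proof of (i).** If Step 1 reaches $t$, there is nothing to prove. Otherwise, suppose that the epoch is accurate and consider times before $t$. Step 1 succeeds by Lemma 5, and every comparison of blocks passes. Every duel stops within $m$ pulls, because $m$ rewards with average within $\eta$ of the mean of $\nu_k$ have a negative total score.

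The only other way to end early is to complete $m^3$ duels. Some challenger then has $p_i\le W/a_k+m=O(m^2)$ for $i=\lceil m^3/K\rceil-1$. By Hoeffding's inequality this has probability $\exp(-\Omega(m^3))$.

**Proof of (ii).** On $\mathcal E$, duel $i+1$ of arm $k$ can take place only if $p_i\le W/a_k+m$. Its length $\tau_{i+1}$ is independent of $p_i$. By Lemmas 3, 5 and 6, the expected number of pulls of $k$ is at most

$$
2m+F_1(\nu_k,\hat s_k)\Big(\frac W{a_k}+m+1\Big)=(1+o(1))\frac{W}{D\,I(\nu_k,\nu^\star)},
$$

since $W/D\ge m^2$.

**Proof of (iii).** Apart from the leader blocks of Step 4, an epoch contains at most $2Km+m^4$ pulls. It suffices to bound the suboptimal pulls in those blocks.

Suppose first that Step 3 starts at or after $t$. If the epoch is accurate and validated, the blocks of Step 1 are within $3\eta$ of $\nu(t)$. By Lemma 5 the leader is optimal throughout Step 4.

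Suppose now that Step 3 starts before $t$. We may assume $\mathcal E$, so that $\ell$ is optimal before $t$. If the law of $\ell$ changes at $t$, an accurate epoch ends by the first full leader block after the change, which costs at most $2m$ pulls. If $\ell$ keeps its law and remains optimal, there is no cost.

It remains to treat a hidden breakpoint. Here we condition only on the blocks of Step 1, and not on accuracy. Let $k$ be the new best arm, $Q$ its new law, and $a=a_k$. The laws $Q$ and $\nu^\star$ both occur in $\nu(t)$, so $Q$ is stochastically larger than $\nu^\star$. Write $G=G(\nu^\star,s_k)$. If the epoch ends before $t$, or during a duel in progress at $t$, there is no cost. Otherwise, let $z$ be the value of $z_k$ at the first moment from $t$ onwards at which no duel of $k$ is in progress.

*Duels lost after the change.* From that moment, duels of $k$ use fresh draws from $Q$. Extend them to an infinite i.i.d. sequence, and let $\Sigma$ be the sum of the variables $Y$ before the first infinite duel. By Wald's identity and Lemma 3,

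$$
\mathbb E\Sigma=G(Q,\hat s_k)-1\le G(\nu^\star,\hat s_k)-1=G-1+o(1).
$$

The infinite duel, if it is started, ends the epoch. Thus $z_k$ never exceeds $z+a\Sigma$. A leader block of Step 4 can start only before $z_k$. These blocks therefore contain at most

$$
(z-t)_++a\Sigma+m \tag{3}
$$

pulls from time $t$ onwards.

*Wait for the first duel.* A duel started before $t$ was due before $t$, so $z-t\le a$ always holds. Put $b=Km+m^4$. SERVE returned once before $t$, at the end of Step 2, and at most $b$ pulls follow a return before the next return or the end of the epoch. Hence it returns at some time in $[t-b,t]$. At that time, $z_k$ is the next virtual due time.

If no virtual due time lies in $[t-b,t]$, then $z$ is therefore the first virtual due time after $t$. Apply Lemma 6 with $x=(t-\sigma)/a+mU_k$ and $\beta=b/a=o(1)$. The expectation of $(z-t)_+$, restricted to the event under consideration, is at most

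$$
a\Big(\frac{\mathbb EY^2}{2\mathbb EY}+o(1)\Big)=a\Big(1-\frac G2+o(1)\Big),
$$

where the equality uses Lemmas 3 and 5.

The expectation of (3) on that event is thus at most $a(G/2+o(1))=(1+o(1))D$. Each of these pulls has regret $v_t$. Since $m^4=o(D)$, both claims follow. ∎

## D. Upper Bounds on the Dynamic Regret

### D.1 Summing over Epochs

Fix $\varepsilon>0$. Call an epoch *regular* if $(\sigma,\sigma+W)$ contains at most one breakpoint and $D$ exceeds a large constant depending on $\mathcal N$ and $\varepsilon$. Let $D_t$ and $m_t$ be the parameters of the epoch containing $t$. We freeze the environment after $T$, which does not affect $\mathcal R_T$.

By Lemma 2(i), a regular epoch with no breakpoint in this range lasts $W$ steps with probability close to one. If the range contains a breakpoint, the epoch includes the preceding time step with probability close to one. By parts (ii) and (iii), its conditional expected regret is therefore at most $1+\varepsilon$ times the conditional expectation of

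$$
\sum_{t\in\text{epoch}}\Big(\frac{c_t}{D_t}+v_{t+1}D_t+O(m_t^4)\mathbf 1\{t+1\text{ is a breakpoint}\}\Big).
$$

Let $\bar m$ be a deterministic bound on $m_t$ for $t\le T$. The part of the last epoch beyond $T$ adds $O(\bar m^2)$ to this sum. By the tower property, the regular epochs contribute at most

$$
(1+\varepsilon)\sum_{t\le T}\Big(c_t\,\mathbb E[1/D_t]+v_t\,\mathbb E[D_{t-1}]\Big)+O\big((1+\Gamma_T)\bar m^4\big) \tag{4}
$$

to $\mathcal R_T$.

### D.2 Proof of Theorem 2

In part (b), all epochs are regular for large $D$. The remainder in (4) is $O(T/(D\log D))=o(C_T/D)$, which proves the claim.

For part (a), the same summation applied to Lemma 2(ii) gives

$$
\mathbb E_\infty[N_k(T)]\le(1+o(1))\frac{T+W}{D\,I(\nu_k,\nu^\star)} .
$$

Now let a single change occur at $u$. An epoch with $u\in(\sigma,\sigma+W)$ contains $u-1$ with probability $1-o(1)$, and only one epoch can contain $u-1$. The expected number of such epochs is thus at most $1+o(1)$. By Lemma 2(iii), they make at most $(1+o(1))D$ suboptimal pulls in expectation. By parts (i) and (ii), the epochs starting in $[u,u+D^{3/2})$ make $O((D^{3/2}+W)/D)=o(D)$.

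These bounds are uniform in $u$, so Ladder-DA is responsive. Theorem 1 then gives the matching lower bound on $\mathbb E_\infty[N_k(T)]$. ∎

### D.3 Proof of Theorem 3

Fix $\varepsilon\in(0,1/4)$. Constants may now depend on $\varepsilon$. Counting breakpoints on dyadic intervals gives $\Gamma_t=O(\sqrt t/(\log t)^9)$ for $t\ge2$, and the same bound holds for $V_t$. An epoch starting at $\sigma$ has $D\ge\sigma^{1/4}$ and $W=O(\sqrt\sigma(\log3\sigma)^5)$. All epochs starting after a constant time are therefore regular. The earlier ones cost $O(1)$, and the remainder in (4) is $O(\sqrt T)$.

**Accuracy of the accumulators.** Call an epoch *faulty* if it is inaccurate or if the event of Lemma 2(i) fails. Let $\zeta$ be the starting time of the last faulty epoch, or $0$ if there is none. For every $p$, the probability that a faulty epoch starts at $\sigma$ is $O(\sigma^{-p})$. All moments of $\zeta$ are thus bounded, uniformly over environments.

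We claim that there is a constant $L_0\ge1$ such that, with $Z=L_0(1+\zeta)^2$, the values used to compute $D_t$ satisfy

$$
|\hat C-C_t|\le\varepsilon C_t+Z,\qquad|\hat V-V_t|\le\varepsilon V_t+Z . \tag{5}
$$

Let $x$ be the maximum of $\zeta$ and a large constant. The epochs starting by time $x$ end by time $O(x)$. Because the updates are truncated at $m$, they contribute $O(x\log^2x)$ to each of the four quantities in (5). We now consider later epochs, none of which is faulty.

In such an epoch, if it is validated, the blocks of Step 1 are within $3\eta$ of the instance of one phase. This is the phase of Step 1 if that step lies in a single phase, and the phase of Step 3 otherwise. Call it the *label* of the epoch. By Lemma 5, the leader is correct for the label. Moreover, $\hat c$ and the gaps are correct within a factor $1\pm\varepsilon/2$, and the truncations are inactive.

An epoch with no breakpoint in $(\sigma,\sigma+W)$ lasts $W$ steps and is validated. The other epochs, together with the current one, cover $O((1+\Gamma_{2t})\sqrt t(\log t)^5)=o(t)$ steps up to $t$, and each of these steps contributes an error $O(1)$. This proves the first bound in (5).

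Labels are nondecreasing in time. By the separation assumption, every phase starting after time $O(x)$ contains an entire validated epoch. Apart from a bounded number of initial exceptions, consecutive labels are therefore equal or adjacent.

The threshold $3(\eta+\eta')$ accepts two estimates of the same law. Since $\mathcal N$ is finite, it rejects estimates of different laws. Thus $\hat V$ increases exactly when the label crosses a hidden breakpoint $u$, and it then increases by $(1\pm\varepsilon/2)v_u$. At time $t$, at most two past breakpoints have yet to be crossed. This proves the second bound in (5).

**Accuracy of the delay.** Put

$$
w_t=1+V_t,\qquad D_t^*=\sqrt{C_t/w_t},\qquad \rho_t=\max(D_t/D_t^*,\,D_t^*/D_t).
$$

For large $t$, $D_t^*$ lies between the two deterministic arguments of the median. Taking the median can then only move the estimate towards $D_t^*$.

By (5), the ratio of $1+\hat V$ to $w_t$ and its inverse are both $O(Z)$, and $\hat C/C_t=O(Z)$. Hence $D_t/D_t^*=O(Z)$. If $Z\le C_t/4$, then $\hat C\ge C_t/2$, so $D_t^*/D_t=O(Z)$. If $Z>C_t/4$, the same holds because $D_t^*\le2\sqrt Z$ and $D_t\ge3$. Thus $\rho_t=O(Z)$ for all $t$.

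When $V_t$ is large, so are $D_t^*$ and $C_t/V_t$. On the event $Z\le\varepsilon V_t$, (5) then gives $\rho_t\le1+4\varepsilon$. Since $\mathbb EZ^2=O(1)$, there is a constant $\bar v$ such that

$$
\mathbb E\rho_t\le1+5\varepsilon\quad\text{if }V_t\ge\bar v,\qquad\qquad \mathbb E\rho_t=O(1)\quad\text{for all }t. \tag{6}
$$

We enlarge $\bar v$ so that $\sqrt{w_t/w_{t-1}}\le1+\varepsilon$ whenever $V_{t-1}\ge\bar v$.

**Conclusion.** From $c_t=C_t-C_{t-1}$ and $v_t=w_t-w_{t-1}$ we obtain

$$
\frac{c_t}{D_t^*}\le2\sqrt{w_t}\big(\sqrt{C_t}-\sqrt{C_{t-1}}\big),\qquad
v_tD_{t-1}^*\le2\sqrt{\frac{w_t}{w_{t-1}}}\sqrt{C_{t-1}}\big(\sqrt{w_t}-\sqrt{w_{t-1}}\big).
$$

Adding the two bounds,

$$
\frac{c_t}{D_t^*}+v_tD_{t-1}^*\le2\sqrt{\frac{w_t}{w_{t-1}}}\Big(\sqrt{C_tw_t}-\sqrt{C_{t-1}w_{t-1}}\Big).
$$

Insert this and (6) into (4). The times with $V_{t-1}<\bar v$ form an initial segment on which $w_t=O(1)$, so by telescoping they contribute $O(\sqrt T)$. The remaining times contribute at most $2(1+\varepsilon)^2(1+5\varepsilon)\sqrt{C_T(1+V_T)}$. Finally, $\sqrt{C_T(1+V_T)}\le\sqrt{C_TV_T}+O(\sqrt T)$, and rescaling $\varepsilon$ proves the theorem. ∎
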